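# Learning Individualized Treatment Rules for Many Latent Domains with Dominant Marker Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Zeng and Wang bounded the regret of a treatment rule when $K$ binary latent outcomes are measured by $J$ items through a restricted Boltzmann machine. Their bound rests on a proxy outcome whose second moment can grow exponentially in $K$ and in $J$. We remove this growth when every domain has marker items with sufficiently small total cross-loading. The cross-loadings may be dense, and the post-treatment states may be arbitrarily dependent. For a known measurement model, an additive outcome of unit range and rules of VC dimension $N$, a balanced trial of size $n$ gives regret at most $C(\rho^2N/n)^{\vartheta/2}$. Here $C$ is universal, $\rho$ is the noise level of the markers, and the explicit exponent $\vartheta$ does not involve $K$ or $J$. For dominant binary markers with total cross-loading $\tau$, the root-$n$ rate holds uniformly in $K$ if $\tau\rho\le1/26$, and it can be unattainable if $\tau\rho>12$. The upper bounds allow for error in an independently fitted measurement model. For arbitrary loadings we also characterize the minimax regret without a rank condition, and we sharpen the original bound under its own geometric noise assumption.

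**Key words:** Personalized medicine; Restricted Boltzmann machine; Cross-loadings; Minimax regret; Phase transition

## 1 INTRODUCTION

A psychiatric rating scale measures several latent domains at once, and few items reflect only one. A question about sleep, for example, responds to both mood and anxiety. A treatment rule aimed at the latent states must undo this mixing. We ask how the cost of doing so grows with the number of domains.

Chen, Zeng and Wang (2021), hereafter CZW, link $J$ items to $K$ binary states through a restricted Boltzmann machine (RBM). They construct an unbiased proxy for the latent outcome from the Moore–Penrose inverse of the matrix $\Sigma$ of response probabilities. They then apply outcome weighted learning (Zhao et al., 2012) to obtain an individualized treatment rule (ITR). Their Theorem 1 assumes full column rank of $\Sigma$, smooth outcome regressions and a geometric noise exponent $q$. It gives regret

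$$O_p\big(n^{-\alpha_1}+n^{-\alpha_2}+n^{-c}\big),\qquad c<\max\Big\{\frac q{2q+2},\frac q{3q+1}\Big\},\tag{1}$$

after optimizing the tuning parameters. The first two terms are the errors of the fitted RBM and of a main-effect regression. The matrix $\Sigma$ has $2^K$ columns, and the constant in (1) depends on the second moment of the proxy. We show that this moment can be exponential in either $K$ or $J$.

Related methods learn latent representations for treatment selection (Chen et al., 2020; Lu et al., 2026). For observed outcomes, kernel methods attain the exponent $q/(2q+1)$ under geometric noise (Steinwart and Scovel, 2007; Wang, 2026). Guo et al. (2026) and Egami and Shin (2026) construct unbiased proxies for a hidden variable with a fixed number of levels. With many hidden variables, inversion is easy if each has a pure indicator, because it then factors over the variables (Halpern et al., 2015). Cross-loadings destroy this factorization. The analogous problem of crosstalk in quantum readout has been treated by approximate local inversion (Maciejewski et al., 2021), and by exact inversion with overhead exponential in the total noise (Bravyi et al., 2021).

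Our main result is a proxy whose bias and second moment are bounded independently of $K$ and $J$. It requires marker items with dominant loadings, but no pure items and no sparsity. The resulting regret is of root-$n$ order when cross-loadings are small relative to the markers' signal-to-noise ratio, and of slower polynomial order beyond that point. A lower bound for binary items locates this transition up to a constant factor and matches the slower exponent in the limit of noisy markers. As a complement, we treat arbitrary RBMs. Under the assumptions of CZW, a partition rule replaces (1) by $O_p(n^{-\alpha_1}+n^{-qd/(2qd+p)})$, where $p$ is the number of covariates and $d=K+p$.

Several tools are borrowed. Signed random walks for linear equations go back to von Neumann and Ulam (Forsythe and Leibler, 1950), and our walk resembles the dual processes of Holley and Stroock (1979). Contraction in a weighted coefficient norm is the classical method of Weierstrass division. The result for arbitrary RBMs combines empirical welfare maximization (Kitagawa and Tetenov, 2018) with the bias–variance duality of Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Polyanskiy et al. (2017) found a similar transition in population recovery, where noise acts separately on each coordinate. To our knowledge, the bounds for cross-loaded measurements in Theorems 1 and 2 are new.

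Section 2 describes the method and Section 3 states the results. Section 4 gives two examples, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 METHOD

### 2.1 Latent outcomes and treatment rules

Let $Z_0,Z_1^{(a)}\in\{0,1\}^K$ be the latent states at baseline and after treatment $a\in\{-1,1\}$. Let $Y_0,Y_1^{(a)}$ be the corresponding item responses, and let $X\in\mathbb R^p$ contain other covariates. Item $j$ takes values in $\{0,\dots,l_j\}$. Write $l=\max_jl_j$, and let $\mathcal Y$ be the set of response patterns. The baseline pair follows the RBM

$$P(Y_0=y,Z_0=z)\propto\exp\Big(\sum_j\alpha_{jy_j}+\beta^Tz+\sum_{j,k}\omega_{jk}y_jz_k\Big),\qquad\alpha_{j0}=0.$$

Denote the law of the items given $z$ by $P_z$, and its expectation by $E_z$. The items are independent under $P_z$, and $\Sigma=(P_z(y))_{y,z}$. We use the measurement assumptions of CZW throughout.

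(C.1) $Y_0\perp(X,Z_1^{(a)})\mid Z_0$ and $Y_1^{(a)}\perp(Y_0,X)\mid Z_1^{(a)}$.

(C.2) The law of $Y_1^{(a)}$ given $Z_1^{(a)}=z$ is $P_z$.

A trial supplies $n$ independent copies of $(Y_0,X,A,Y_1)$, with $Y_1=Y_1^{(A)}$. Given $(Y_0,X)$, treatment is randomized with known probabilities $\pi(a,Y_0,X)\ge\pi_0>0$. A fitted RBM $\widehat P$ comes from independent baseline data, such as an external study or a held-out half of the sample. Expectations are conditional on this fit.

Fix a nonconstant aggregate $g$ of the latent states. We call it *additive* if $g(z)=g_0+\sum_kg_kz_k$. The value of a rule $D(Y_0,X)\in\{-1,1\}$ is $\mathcal V(D)=Eg(Z_1^{(D)})$. The optimal rule $D^*$ is the sign of

$$f^*=E\{g(Z_1^{(1)})-g(Z_1^{(-1)})\mid Y_0,X\}.$$

This function depends only on $H=(W,X)$, where $W=E(Z_0\mid Y_0)$; see Appendix E. Thus $D^*$ is also the target of CZW.

### 2.2 Learning ITRs from a proxy outcome

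Let $\mathcal D$ be a pointwise measurable class of rules with VC dimension at most $N\ge1$. It may depend on $\widehat P$. For example, linear rules in $(\widehat W,X)$ have $N=K+p+1$. Put

$$\operatorname{Reg}(D)=\sup_{D'\in\mathcal D}\mathcal V(D')-\mathcal V(D),\qquad t_n=\{N/(n\pi_0)\}^{1/2}.$$

A *proxy* $R=h(Y_1)$ is a function of the items. It may also use a random seed, drawn independently for each patient. Given a proxy, we estimate the rule by

$$\widehat D\in\operatorname*{argmax}_{D\in\mathcal D}\sum_{i=1}^n\frac{R_i\,I\{A_i=D(Y_{0i},X_i)\}}{\pi(A_i,Y_{0i},X_i)}.\tag{2}$$

Write $\operatorname{osc}$ for the maximum minus the minimum over $z$. The bias and size of a proxy, and their best trade-off over nonrandom proxies, are

$$b(h)=\operatorname{osc}\{E_zh-g(z)\},\quad v(h)=\max_z(E_zh^2)^{1/2},\quad\mathfrak m(t)=\inf_h\{b(h)+t\,v(h)\}.\tag{3}$$

The last problem is convex, but it has $|\mathcal Y|$ variables and involves all $2^K$ states. The next construction avoids solving it.

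### 2.3 Details of the algorithm

Recode the states as $s=2z-1$, and write $s^T=\prod_{k\in T}s_k$. Every function of the states has a unique expansion $f=\sum_Tf_Ts^T$. For $r\ge1$, the norm $\|f\|_r=\sum_T|f_T|r^{|T|}$ is submultiplicative. We use the following marker condition.

**(M)** There are disjoint item sets $I_1,\dots,I_K$, scores $U_k$ depending only on the items in $I_k$, and numbers $1\le\lambda\le\rho$ with the following property. For $u_k(s)=E_zU_k$ and $e_k=u_k-s_k$,

$$|u_k(s)|\le2,\qquad E_zU_k^2\le\rho^2,\qquad\|e_k\|_{4\lambda}\le3\lambda/2\qquad\text{for all }k,z.$$

Set $\vartheta=\log\lambda/\log\rho$, with $\vartheta=1$ when $\lambda=\rho$. Proposition 1 gives conditions on the loadings that imply (M). The algorithm uses the quantities of the fitted model.

A product of distinct scores is unbiased for $u^S=\prod_{k\in S}u_k$. We therefore want to write $g$ as a combination of these products. Repeatedly substituting $s_k=u_k-e_k$ does not suffice, because it produces $u_k^2$, for which $U_k^2$ is biased. When a score would be needed twice, we instead undo its first use and apply $s_k^2=1$.

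To be specific, take an expansion $e_k=\sum_ic_{ki}s^{B_{ki}}$ with $\sum_i|c_{ki}|(4\lambda)^{|B_{ki}|}\le3\lambda/2$. It may be infinite and may repeat monomials. For $k\in T$ and $T'=T\setminus\{k\}$,

$$u^Ss^T=u^{S\cup\{k\}}s^{T'}-\sum_ic_{ki}\,u^Ss^{T'\triangle B_{ki}}\qquad(k\notin S),\tag{4}$$

$$u^Ss^T=u^{S\setminus\{k\}}s^{T'}+\sum_ic_{ki}\,u^{S\setminus\{k\}}s^{T\triangle B_{ki}}\qquad(k\in S),\tag{5}$$

where $\triangle$ denotes symmetric difference. Define

$$w(S,T)=(2\lambda)^{|S|}(4\lambda)^{|T|},\qquad G=\|g-g_\emptyset\|_{4\lambda}.$$

For a tuning value $t\in(0,1]$, let $m=\lfloor\log(1/t)/\log\rho\rfloor$ if $\lambda<\rho$, and $m=\infty$ otherwise. Run the following steps independently for each patient.

1. Draw a nonempty set $T$ with probability $|g_T|(4\lambda)^{|T|}/G$. Set $S=\emptyset$ and $\xi=\operatorname{sign}(g_T)$.
2. While $T\ne\emptyset$ and $\xi\ne0$, take $k=\min T$. Select a term $c\,u^{\tilde S}s^{\tilde T}$ on the right of (4) or (5) with probability $|c|\,w(\tilde S,\tilde T)/w(S,T)$. Move to $(\tilde S,\tilde T)$ and multiply $\xi$ by $\operatorname{sign}(c)$. With the remaining probability, set $\xi=0$.
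3. Return
$$R=G\,\xi\,I(|S|\le m)\prod_{k\in S}\frac{U_k}{2\lambda}.\tag{6}$$

Appendix B shows that the selection probabilities in Step 2 sum to at most $7/8$.

## 3 THEORETICAL RESULTS

The letter $C$ denotes a universal constant. The first result depends on the fitted model's error only through the individual marker sets:

$$\epsilon_0=\max_{k,z,y}\big|\log\{P_z(Y_{I_k}=y)/\widehat P_z(Y_{I_k}=y)\}\big|.$$

**Theorem 1.** *Suppose that the fitted model satisfies (M), that $\epsilon_0\le1$, and that $t_n\le t\le1$. Step 2 is executed at most eight times on average, and the rule (2) with proxy (6) satisfies*

$$E\operatorname{Reg}(\widehat D)\le C\,G\,(1+\epsilon_0/t)\,t^\vartheta.$$

*For additive $g$, this gives*

$$E\operatorname{Reg}(\widehat D)\le C\operatorname{osc}(g)\,(1+\epsilon_0/t)\,(\rho t)^\vartheta.\tag{7}$$

*If also $\lambda=\rho$, no tuning is needed and*

$$E\operatorname{Reg}(\widehat D)\le C\rho\operatorname{osc}(g)\Big(\sqrt{\frac N{n\pi_0}}+\epsilon_0\Big).\tag{8}$$

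For comparison, the worst-case regret with directly observed latent outcomes is of order $\operatorname{osc}(g)t_n$. Apart from the fitting error, (8) exceeds this by a factor of order $\rho$, however many domains there are.

We next express (M) through the loadings. For $j\in I_k$, define

$$\tau_j=\sum_{k'\ne k}|\omega_{jk'}|,\qquad\eta_j^-=\tfrac12\sum_{k'\ne k}\omega_{jk'},\qquad\eta_j^+=\eta_j^-+\omega_{jk}.$$

Thus $\tau_j$ is the total cross-loading of item $j$. Let $\mu_j(\eta)$ be the mean of the distribution proportional to $\exp(\alpha_{jy}+y\eta)$, and put $\delta_j=|\mu_j(\eta_j^+)-\mu_j(\eta_j^-)|$.

**Proposition 1.** *Let $I_1,\dots,I_K$ be disjoint and nonempty. Items outside these sets are unrestricted.*

*(i) Suppose that $\tau\le1/(26l)$ and that every $j\in I_k$ has $\omega_{jk}\ne0$ and $\tau_j\le\min\{\tau,|\omega_{jk}|/4\}$. Define*

$$U_k=\frac{\sum_{j\in I_k}\operatorname{sign}(\omega_{jk})\{2Y_j-\mu_j(\eta_j^+)-\mu_j(\eta_j^-)\}}{\sum_{j\in I_k}\delta_j},\tag{9}$$

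*and take any $\rho\ge1$ with $\max_{k,z}E_zU_k^2\le\rho^2$. Then (M) holds with $\lambda=\min\{\rho,1/(26l\tau)\}$. One valid choice is*

$$\rho^2=4+5\max_k\frac{\sum_{j\in I_k}\max_\pm\mu_j'(\eta_j^\pm)}{(\sum_{j\in I_k}\delta_j)^2}.$$

*For additive $g$, the expected number of elementary real operations needed for (6) is polynomial in $J$, $K$ and $l$.*

*(ii) Suppose instead that each $I_k$ consists of one binary item $j$, with $\alpha_{j1}+\eta_j^+\ge2\tau_j+3$ and $\alpha_{j1}+\eta_j^-\le-2\tau_j-3$. Then (M) holds with $U_k=2Y_j-1$ and $\lambda=\rho=1$.*

Both conditions can be checked on the fitted parameters. In case (i), for $\rho>1$,

$$\vartheta=\min\Big\{1,\ \frac{\log\{1/(26l\tau)\}}{\log\rho}\Big\}.$$

The next theorem shows that a loss in the exponent for large $\tau\rho$ is unavoidable. Its setting, which we call the *$N$-level design*, has a covariate with $N$ possible values, the class $\mathcal D$ of all rules based on that covariate, and $\pi(1,\cdot)=\pi_0\le1/2$.

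**Theorem 2.** *Let $\rho\ge12$ and $0<\tau\le1/26$. There is an intercept $\alpha$ such that, for every $K$, the RBM with $K$ binary items and*

$$\operatorname{logit}P_z(Y_k=1)=\alpha+z_k+\tau z_{k+1},\qquad z_{K+1}=0,\tag{10}$$

*satisfies Proposition 1(i) with these values of $\rho$ and $\tau$. Let $g=z_1$ or $g=\sum_kz_k$. Suppose that $t_n<1$ and $K\ge\log(1/t_n)/\log(\rho/4)$. In the $N$-level design, every procedure, even one that knows the RBM, has*

$$E\operatorname{Reg}(\widehat D)\ge\frac1{16}\max\big\{t_n^{\vartheta'},\ \min(1,\rho t_n/4)\big\},\qquad\vartheta'=\frac{\log(3/\tau)}{\log(\rho/4)},$$

*for some distribution of the covariate and the post-treatment states.*

For binary items satisfying Proposition 1(i), the root-$n$ rate therefore holds uniformly in $K$ when $\tau\rho\le1/26$, and it can fail when $\tau\rho>12$. If $\tau=\rho^{-a}$ with $0<a<1$, both $\vartheta$ and $\vartheta'$ tend to $a$ as $\rho\to\infty$. The factor $\rho$ in (8) is also necessary in general. The slowdown is not caused by collinearity, since the loading matrix in (10) has condition number at most $(1+\tau)/(1-\tau)$. A number of domains of order $\log n$ is enough to produce it.

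Finally, we drop (M). Let $\Delta(H)$ be the sup-norm distance from $H$ to the part of its support where $f^*$ has the opposite sign, with $\Delta=\infty$ if that part is empty. Consider the condition

**(G)** $X\in[0,1]^p$, and $E[|f^*|I\{\Delta(H)\le r\}]\le C_0r^\gamma$ for all $r>0$, where $C_0,\gamma>0$.

For bounded $X$, the geometric noise condition (A1) of CZW implies (G) with $\gamma=qd$, after rescaling $X$. We read (A1) with the usual distance to the opposite decision region.

**Theorem 3.** *Consider any RBM, with no assumption on the rank of $\Sigma$.*

*(a) Suppose that $\epsilon=\max_{y,z}|\log\{P_z(y)/\widehat P_z(y)\}|\le1$ and $t\ge t_n$. If the proxy solves (3) under the fitted model, then*

$$E\operatorname{Reg}(\widehat D)\le C(1+\epsilon/t)^2\,\mathfrak m(t).$$

*(b) In the $N$-level design, every procedure has worst-case expected regret at least $\mathfrak m(t_n)/16$.*

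*(c) Suppose that the RBM is known and $\pi(1,\cdot)=\pi_0\le1/2$. The minimax value of $E\{\mathcal V(D^*)-\mathcal V(\widehat D)\}$ under (G) lies between $2^{-5-p/2}r_n$ and $C|\mathcal Y|^{1/2}r_n$, where*

$$r_n=\inf_{M\in\{1,2,\dots\}}\Big[C_0M^{-\gamma}+\mathfrak m\big(\{M^p/(n\pi_0)\}^{1/2}\big)\Big].$$

**Corollary 1.** *Fix the RBM. Suppose that $X$ is bounded, that (A1) of CZW holds, and that the RBM parameters are estimated with error $O_p(n^{-\alpha_1})$. Suppose also that $g$ has an unbiased proxy, as it does when $\Sigma$ has full column rank. Then a suitably tuned partition rule satisfies*

$$\mathcal V(D^*)-\mathcal V(\widehat D)=O_p\big(n^{-\alpha_1}+n^{-qd/(2qd+p)}\big).$$

The corollary needs neither smoothness nor the main-effect rate in (1). Its exponent $qd/(2qd+p)$ exceeds $q/(2q+1)$, and hence $c$ in (1). This gain comes from a standard partition argument (compare Blaschzyk and Steinwart, 2018) and the fact that $W$ has finite support. The existence of an unbiased proxy cannot be dropped. Without one, $g$ lies outside the closed subspace $\{z\mapsto E_zh\}$, so $\inf_hb(h)>0$ and Theorem 3(b) rules out uniform consistency.

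## 4 EXAMPLES

*Many items.* Take $K=1$, $g=z$, and $J$ binary items with success probability $1/2$ under $z=0$ and $3/4$ under $z=1$. The Moore–Penrose proxy is the unbiased proxy in the column space of $\Sigma$, namely

$$h(y)=\frac{P_1(y)-P_0(y)}{(5/8)^J-2^{-J}}.$$

Since $\sum_yP_1(y)^3=(7/16)^J$, it has $v(h)\ge(28/25)^{J/2}-(4/5)^J$. Adding informative items makes it exponentially noisier. In contrast, (9) allows $\lambda^2=\rho^2=1+16/J$, so (8) improves with $J$.

*Many domains.* Give each domain one binary marker with $\alpha_{j1}+\eta_j^\pm=\pm5$ and arbitrary cross-loadings of total size at most one. Let $g=K^{-1}\sum_kz_k$, and suppose that the model is known. By Proposition 1(ii) and (8), the regret within linear rules is at most $C\{(K+p+1)/(n\pi_0)\}^{1/2}$. A trial of size linear in $K$ suffices for any fixed accuracy, although every item may depend on every domain.

## 5 DISCUSSION

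Under (M), the cost of inverting the measurement model is controlled by the noise and cross-loadings of the markers. The proof of Theorem 1 uses only conditional independence of the marker sets, so it applies to other latent class models as well.

Several limitations remain. Like CZW, we take the accuracy of the fitted model as an input. We do not bound the baseline sample size needed to make $\epsilon_0$ small, and that size may grow with $K$. The constants $1/26$ and $12$ leave a gap around the transition. The nonparametric bound in Theorem 3(c) still depends on $|\mathcal Y|$. Finally, our guarantees concern the rule (2), not the kernel estimator of CZW. Its maximization is explicit for partitions but can be difficult for other classes.

## A Appendix: Two regret lemmas

**Lemma 1.** *For any proxy chosen independently of the trial, $E\operatorname{Reg}(\widehat D)\le b(h)+Ct_nv(h)$.*

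*Proof.* Put $\Gamma=AR/\pi(A,Y_0,X)$. The rule (2) maximizes $\mathbb P_n\Gamma I(D=1)$, where $\mathbb P_n$ is the empirical measure. Randomization, (C.1) and (C.2) give

$$|E(\Gamma\mid Y_0,X)-f^*|\le b(h),\qquad E\Gamma^2\le2v(h)^2/\pi_0.$$

Since $\mathcal V(D)-\mathcal V(D')=E[f^*\{I(D=1)-I(D'=1)\}]$, it follows that

$$\operatorname{Reg}(\widehat D)\le b(h)+2\sup_{D\in\mathcal D}|(\mathbb P_n-P)\Gamma I(D=1)|.$$

For a class of VC dimension at most $N$, the expected supremum is at most $C(NE\Gamma^2/n)^{1/2}$. This is Theorem 2.14.1 of van der Vaart and Wellner (1996) with envelope $|\Gamma|$. The required covering bound is their Theorem 2.6.4, applied to measures proportional to $\Gamma^2dQ$. ∎

**Lemma 2.** *Fix an RBM and an $N$-level design. There is a family of distributions, with $f^*$ depending only on $X$ and $|f^*|=\mathfrak m(t_n)/4$, over which every procedure has average loss $E\{\mathcal V(D^*)-\mathcal V(\widehat D)\}\ge\mathfrak m(t_n)/16$.*

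*Proof.* For a probability vector $\nu$ on the states, put $Q_\nu=\sum_z\nu(z)P_z$. With $t=t_n$,

$$b(h)+tv(h)=\max_{\nu,\nu',\nu_0}\big\{(\nu-\nu')g-(Q_\nu-Q_{\nu'})h+t(Q_{\nu_0}h^2)^{1/2}\big\}.$$

The expression in braces is continuous, convex in $h$, and concave in the three probability vectors, which range over a compact convex set. By Sion (1958), the infimum over $h$ and the maximum can be exchanged. By Cauchy–Schwarz, the inner infimum equals $(\nu-\nu')g$ if

$$\sum_y\{Q_\nu(y)-Q_{\nu'}(y)\}^2/Q_{\nu_0}(y)\le t^2,$$

and equals $-\infty$ otherwise. Some triple therefore satisfies this inequality and has $(\nu-\nu')g=\mathfrak m(t)$. For $\nu_+=(\nu+\nu_0)/2$ and $\nu_-=(\nu'+\nu_0)/2$, we obtain

$$(\nu_+-\nu_-)g=\mathfrak m(t)/2,\qquad\operatorname{KL}(Q_{\nu_+},Q_{\nu_-})\le\chi^2(Q_{\nu_+},Q_{\nu_-})\le t^2/2.$$

Let $X$ be uniform on its $N$ values, and fix $\sigma\in\{-1,1\}^N$. At the $i$th value, draw $Z_1^{(1)}$ from $\nu_{\sigma_i}$ and $Z_1^{(-1)}$ from $(\nu_++\nu_-)/2$. Take these variables independent of $(Y_0,Z_0)$, and generate the items by (C.2). Then $f^*=\sigma_i\mathfrak m(t)/4$ at the $i$th value.

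Changing $\sigma_i$ from $1$ to $-1$ gives sample laws with divergence at most $(n\pi_0/N)t^2/2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under a uniform prior on $\sigma$, every procedure thus chooses the wrong treatment at each value with probability at least $1/4$. Multiplying by $|f^*|$ proves the claim. ∎

## B Appendix: Proof of Theorem 1

*The walk.* In (4), the first term has selection probability $1/2$. The other terms have total probability at most

$$(4\lambda)^{-1}\sum_i|c_{ki}|(4\lambda)^{|B_{ki}|}\le3/8.$$

In (5), the first term has probability $1/(8\lambda^2)\le1/8$. The others have total probability at most $(3\lambda/2)/(2\lambda)=3/4$. Both totals are at most $7/8$. Hence the number $L$ of executions of Step 2 satisfies $P(L>i)\le(7/8)^i$, and $EL\le8$. Each execution adds at most one element to $S$, so the final set has $E|S|\le8$.

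*Exact representation.* Fix $s$. By (4), (5) and the choice of probabilities, the process

$$\xi\,u^S(s)\,s^T/w(S,T)$$

is a martingale, held constant after the walk stops. It is bounded by one because $|u_k|\le2\le2\lambda$. Its initial mean is $\{g(s)-g_\emptyset\}/G$. At termination, either $\xi=0$ or $T=\emptyset$. Bounded convergence gives

$$g(s)-g_\emptyset=G\,E\big\{\xi\,u^S(s)/(2\lambda)^{|S|}\big\}.\tag{B.1}$$

*Truncation.* The walk is independent of the items, and the scores are independent given $z$. Under the fitted model, the mean of $R$ is therefore the right side of (B.1) with the factor $I(|S|\le m)$ inserted.

If $\lambda<\rho$, this factor changes the mean by at most $G\lambda^{-(m+1)}$. Since $\lambda=\rho^\vartheta$ and $\rho^{-(m+1)}<t\le\rho^{-m}$, we obtain

$$|\widehat E_zR-g(z)+g_\emptyset|\le Gt^\vartheta,\qquad(\rho/\lambda)^{|S|}\le t^{\vartheta-1}\quad\text{when }|S|\le m.\tag{B.2}$$

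If $\lambda=\rho$, there is no truncation and (B.2) holds trivially.

*The true model.* Put $\tilde u_k=E_zU_k$, with $u_k$ still denoting the fitted mean. Since $\epsilon_0\le1$,

$$E_zU_k^2\le e^{\epsilon_0}\rho^2\le4\rho^2,\qquad|\tilde u_k-u_k|\le(e^{\epsilon_0}-1)\rho\le2\epsilon_0\rho.$$

Independence of the scores and (B.2) give $v(h)\le Gt^{\vartheta-1}$. Both means are bounded by $2\rho$ in absolute value, so telescoping gives

$$|\tilde u^S-u^S|\le\epsilon_0|S|(2\rho)^{|S|}.$$

Using $E|S|\le8$ and (B.2), we find $|E_zR-\widehat E_zR|\le8G\epsilon_0t^{\vartheta-1}$. Consequently,

$$b(h)\le2Gt^\vartheta+16G\epsilon_0t^{\vartheta-1}.$$

Lemma 1 and $t_n\le t$ prove the first bound. For additive $g$, we have $G=2\lambda\sum_k|g_k|=2\rho^\vartheta\operatorname{osc}(g)$, which gives (7). When $\lambda=\rho$, the proxy does not depend on $t$, and taking $t=t_n$ gives (8). ∎

## C Appendix: Proof of Proposition 1

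*A derivative bound.* A variable in $[0,1]$ has central moments satisfying $|M_i|\le M_2\le1/4$ for $i\ge2$. Its cumulants satisfy

$$\kappa_i=M_i-\sum_{a=2}^{i-2}\binom{i-1}a\kappa_{i-a}M_a.$$

We claim that $|\kappa_i|\le(i-2)!M_2$. This is immediate for $i=2,3$, and $|\kappa_4|\le M_2+3M_2^2\le2M_2$. For $i\ge5$, induction and $(i-1)/(i-a-1)\le a+1$ give

$$|\kappa_i|\le M_2\Big\{1+\frac{(i-2)!}4\sum_{a\ge2}\frac{a+1}{a!}\Big\}\le(i-2)!M_2,$$

because the series equals $2e-3$. The derivative $\mu_j^{(i)}$ is the cumulant of order $i+1$ of item $j$. Rescaling yields

$$|\mu_j^{(i)}|\le(i-1)!\,l^{i-1}\mu_j'\qquad(i\ge1).\tag{C.3}$$

*Part (i).* For $j\in I_k$, put $\zeta_j=\frac12\sum_{k'\ne k}\omega_{jk'}s_{k'}$. The item's linear predictor is $\eta_j^\pm+\zeta_j$ when $s_k=\pm1$. Since $l|\zeta_j|<1$, the Taylor remainders vanish by (C.3). Hence

$$e_k=\sum_{j\in I_k}\frac{\operatorname{sign}(\omega_{jk})}{\sum_{j'\in I_k}\delta_{j'}}\sum_{i\ge1}(a_{ji}^++a_{ji}^-s_k)\zeta_j^i,\qquad a_{ji}^\pm=\frac{\mu_j^{(i)}(\eta_j^+)\pm\mu_j^{(i)}(\eta_j^-)}{i!}.\tag{C.4}$$

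Integrating (C.3), with $i+1$ in place of $i$, over the interval between $\eta_j^-$ and $\eta_j^+$ gives $|a_{ji}^-|\le l^i\delta_j$. For every $\eta$ in that interval,

$$\mu_j'(\eta_j^+)+\mu_j'(\eta_j^-)\le2\mu_j'(\eta)+\int|\mu_j''|\le2\mu_j'(\eta)+l\delta_j.$$

Averaging over $\eta$ and applying (C.3) gives $|a_{ji}^+|\le l^{i-1}(2/|\omega_{jk}|+l)\delta_j$.

Let $x_j=lr\tau_j/2$. Since $\|\zeta_j\|_r=r\tau_j/2$, summing the geometric series gives

$$\|e_k\|_r\le\max_{j\in I_k}\frac{r\tau_j/|\omega_{jk}|+x_j(1+r)}{1-x_j}\tag{C.5}$$

whenever all $x_j<1$. For $r=4\lambda$, we have $x_j\le1/13$ and $1+r\le5r/4$. Thus

$$\|e_k\|_{4\lambda}\le r\,\frac{1/4+5/52}{12/13}=\frac{3\lambda}2.$$

For $r=1$, we have $x_j\le1/52$, so $|e_k|\le15/51$ and $|u_k|\le2$. This proves (M). The stated choice of $\rho$ follows from $|u_k|\le2$, conditional independence, and the consequence $\mu_j'(\eta+\zeta_j)\le e^{1/52}\mu_j'(\eta)$ of (C.3).

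To implement Step 2, expand each $\zeta_j^i$ in (C.4) without collecting terms. The termwise bounds that led to (C.5), divided by $4\lambda$ in (4) or by $2\lambda$ in (5), dominate the selection probabilities of the correction terms. They obey the same bounds on their totals as in Appendix B.

These dominating probabilities have product form. To propose a term, draw an item $j$, one of the two coefficient types, and a geometric order $i$ with ratio $x_j\le1/13$. Then draw $i$ independent indices $k'\ne k$ with probabilities $|\omega_{jk'}|/\tau_j$. Accept the proposal with the ratio of its selection probability to its dominating probability, and otherwise set $\xi=0$. The cumulant recursion evaluates this ratio in time polynomial in $i$ and $l$. Since $i$ has geometric tails and $EL\le8$, the expected cost is polynomial. For additive $g$, Step 1 is a draw among $K$ singletons.

*Part (ii).* Only the norm bound needs proof. With $\ell^\pm=\alpha_{j1}+\eta_j^\pm$,

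$$e_k=-(1+s_k)\operatorname{expit}(-\ell^+-\zeta_j)+(1-s_k)\operatorname{expit}(\ell^-+\zeta_j).$$

For $x<0$, we have $\operatorname{expit}(x)=\sum_{i\ge1}(-1)^{i-1}e^{ix}$. Since $\|\zeta_j\|_4=2\tau_j$, each expit factor has norm at most $\sum_{i\ge1}e^{-3i}$. Also $\|1\pm s_k\|_4=5$. Therefore $\|e_k\|_4\le10/(e^3-1)<3/2$. ∎

## D Appendix: Proof of Theorem 2

*Choice of intercept.* Define

$$\phi(x)=\operatorname{expit}(x+1)-\operatorname{expit}(x),\qquad\phi_0=\phi(\alpha),\qquad\phi_1=\phi(\alpha+\tau),$$

and $\sigma_0^2=\operatorname{expit}(\alpha)\{1-\operatorname{expit}(\alpha)\}$. The ratio

$$\sigma_0/\phi_0=(e^{-\alpha/2}+e^{1+\alpha/2})/(e-1)$$

is less than $3$ at $\alpha=-3$ and diverges as $\alpha\to-\infty$. Choose $\alpha\le-3$ so that it equals $\rho/4$.

On $[\alpha,\alpha+\tau]$,

$$(\log\phi)'(x)=1-\operatorname{expit}(x)-\operatorname{expit}(x+1)\ge0.8.$$

Hence every item has $\delta_j\ge\phi_0$, and

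$$\psi:=\frac{\phi_1-\phi_0}{\phi_1+\phi_0}\ge\tanh(0.4\tau)\ge\tau/3.$$

Each item has conditional variance at most $e^{1+\tau}\sigma_0^2\le3\sigma_0^2$. The scores (9) therefore satisfy $E_zU_k^2\le4+12(\rho/4)^2\le\rho^2$. The remaining conditions of Proposition 1(i) are immediate.

*A signed measure on the states.* For $1\le m\le K$, define

$$\nu(z)=\prod_{k=1}^m\frac{2z_k-1}{\phi_{z_{k+1}}}$$

on states with $z_k=0$ for all $k>m$, and set $\nu=0$ elsewhere. Summing successively over $z_1,\dots,z_m$ gives

$$\sum_z\nu(z)=0,\qquad\tfrac12\sum_z|\nu(z)|=\phi_0^{-1}(\phi_0^{-1}+\phi_1^{-1})^{m-1}=:B,$$

$$\sum_zz_1\nu(z)=\phi_0^{-1}(\phi_0^{-1}-\phi_1^{-1})^{m-1}=B\psi^{m-1}.$$

For $k\ge2$, summing over $z_1$ shows that $\sum_zz_k\nu(z)=0$. Thus $\nu g=B\psi^{m-1}$ for both choices of $g$.

Changing $z_k$ from $0$ to $1$ changes the probability of response $y_k$ by $(2y_k-1)\phi_{z_{k+1}}$. The same order of summation therefore gives

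$$Q(y):=\sum_z\nu(z)P_z(y)=\prod_{k\le m}(2y_k-1)\prod_{k>m}P_{\mathbf0}(Y_k=y_k).$$

In particular, $\sum_yQ(y)^2/P_{\mathbf0}(y)=\sigma_0^{-2m}$.

*The lower bound.* For any proxy, the zero total mass of $\nu$ and Cauchy–Schwarz imply

$$B\psi^{m-1}=\sum_z\nu(z)\{g(z)-E_zh\}+\sum_yQ(y)h(y)\le B\,b(h)+\sigma_0^{-m}v(h).$$

Since $B\ge\phi_0^{-m}$,

$$(\tau/3)^{m-1}\le b(h)+(4/\rho)^mv(h).\tag{D.1}$$

Take $m=\lceil\log(1/t_n)/\log(\rho/4)\rceil\le K$. Then $(4/\rho)^m\le t_n$ and $(\tau/3)^{m-1}\ge t_n^{\vartheta'}$, so $\mathfrak m(t_n)\ge t_n^{\vartheta'}$. Taking $m=1$ gives $\mathfrak m(t_n)\ge\min(1,\rho t_n/4)$. Lemma 2 completes the proof, because its optimal rules belong to $\mathcal D$. ∎

With $m=K$, (D.1) also shows that every unbiased proxy in (10), including that of CZW, has $v(h)\ge(\tau\rho/12)^{K-1}$.

## E Appendix: Proofs of Theorem 3 and Corollary 1

*Sufficiency of $W$.* In an RBM, the components of $Z_0$ given $Y_0$ are independent Bernoulli variables with means $W_k$. By (C.1), the law of $(X,Z_1^{(a)})$ given $Y_0$ therefore depends only on $W$. Hence $f^*$ is a function of $H$.

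*Parts (a) and (b).* Let $\widehat b$ and $\widehat v$ denote the quantities in (3) under the fitted model. A minimizer $\widehat h$ exists because the objective is continuous and coercive. For every $h$, the likelihood ratio bound gives $v\le2\widehat v$ and $b\le\widehat b+4\epsilon\widehat v$. Thus

$$b+tv\le(2+4\epsilon/t)(\widehat b+t\widehat v).$$

The same inequality holds with the models interchanged. It follows that

$$b(\widehat h)+tv(\widehat h)\le(2+4\epsilon/t)^2\mathfrak m(t).$$

Lemma 1 proves (a), and Lemma 2 proves (b).

*Part (c), upper bound.* Divide $[0,1]^p$ into $M^p$ cubes of side $1/M$. Let $\mathcal D$ contain the rules that are constant on each product of a baseline response pattern and a cube. Then $N=|\mathcal Y|M^p$.

If $f^*$ does not take both signs on a cell, a constant treatment is optimal there. If it does, every point of the cell with $f^*\ne0$ has $\Delta\le1/M$. By (G),

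$$\mathcal V(D^*)-\sup_{D\in\mathcal D}\mathcal V(D)\le C_0M^{-\gamma}.\tag{E.1}$$

Definition (3) implies $\mathfrak m(ct)\le c\,\mathfrak m(t)$ for $c\ge1$. Combining this with (E.1) and part (a) at $\epsilon=0$ proves the upper bound.

*Part (c), lower bound.* Put $a_M=C_0M^{-\gamma}$ and $b_M=\mathfrak m(\{M^p/(n\pi_0)\}^{1/2})$. Apply Lemma 2 on the grid $\{1/M,\dots,1\}^p$. Its distributions have $\Delta\ge1/M$ and $|f^*|=b_M/4$, so they satisfy (G) whenever $b_M\le a_M$. For $M=1$, they satisfy (G) in any case, because $\Delta=\infty$.

Let $M$ be the first integer with $a_M\le b_M$. It exists because $a_M\to0$ and $b_M\ge b_1>0$. Then $r_n\le2b_M$. If $M=1$, Lemma 2 gives loss at least $r_n/32$. Otherwise, the grid of size $M-1$ gives loss at least

$$b_{M-1}/16\ge2^{-p/2}b_M/16\ge2^{-5-p/2}r_n.\qquad∎$$

*Proof of Corollary 1.* Condition (A1) of CZW states that

$$E\big[\exp(-\Delta_2^2/x)\,|2\eta(H)-1|\big]\le C_1x^{qd/2}\qquad(x>0).$$

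Here $\Delta_2$ is the Euclidean version of $\Delta$, and

$$2\eta(H)-1=f^*/E\{g(Z_1^{(1)})+g(Z_1^{(-1)})\mid H\}.$$

We have $|f^*|\le2\|g\|_\infty|2\eta-1|$ and $\Delta_2^2\le d\Delta^2$. Taking $x=dr^2$ proves (G) with $\gamma=qd$. Rescaling $X$ changes only $C_0$.

Use the partition above with $M=\lceil n^{1/(2\gamma+p)}\rceil$ and $t=t_n+n^{-\alpha_1}$. An unbiased proxy $h_0$ gives $\mathfrak m(t)\le t\,v(h_0)$. Since $\log P_z(y)$ is Lipschitz in the RBM parameters, $\epsilon=O_p(n^{-\alpha_1})$ and $\epsilon/t=O_p(1)$. Part (a), (E.1) and the conditional Markov inequality give loss $O_p(M^{-\gamma}+t)$, which is the stated rate. ∎
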